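# How Few Rankings Can Satisfy an Acyclic CP-net of Bounded In-degree?

Claude

*Autonomous unpublished manuscript*

## Abstract

A CP-net stands for the set of preference rankings that satisfy it. We ask how small this set can be when each variable has at most $k$ parents. We consider acyclic networks with complete, strict tables over $n$ variables with $d$ values each. For fixed $d\ge2$ and $k\ge1$ with $(d,k)\ne(2,1)$, we show that the minimum number of satisfying rankings is
$$2^{\,d^n(\gamma n-O(\log n))}.$$
Here $\gamma$ is $\log_2 d$ minus the Garsia entropy of expansions with $d$ digits in the base $\beta>1$ defined by $\beta^k=(d-1)(\beta^{k-1}+\cdots+1)$. For binary variables with two parents, the base is the golden ratio and $\gamma\approx0.309$. Binary variables with one parent are exceptional: there the minimum is $2^{2^n(n-\frac32\log_2n+O(1))}$. These results determine, to leading order, how many pairwise questions are needed in the worst case to complete a user's ranking after a most informative such network has been elicited.

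## 1. Introduction

A compact description of a user's preferences generally leaves some of them undetermined. In the CP-nets of Boutilier, Brafman, Domshlak, Hoos, and Poole (2004), the user ranks the values of each variable given the values of its parents, and the network is interpreted as the set of all rankings of outcomes that agree with these statements. The smaller this set, the more the network tells us.

The examples with which CP-nets were introduced suggest that the set can be very small. A dinner network with two variables has exactly one satisfying ranking, a fact that Boutilier et al. found somewhat surprising. Its extension to a chain of three variables has two. Their explanation is that the *ceteris paribus* semantics gives parents priority over children. They also identify the limit of this effect: one violated preference of an ancestor need not be comparable with several violated preferences of its descendants.

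In this paper we ask how far these implicit priorities can go. Since the size of a table is exponential in the number of parents, the natural resource to restrict is the in-degree. *Among acyclic CP-nets with at most $k$ parents per variable, what is the smallest possible number of satisfying rankings?*

An arbitrary ranking over $n$ variables with $d$ values takes about $n\log_2d$ bits per outcome to describe. For fixed $(d,k)\ne(2,1)$, we prove that every such network leaves at least $\gamma_{d,k}\,n-O(\log n)$ of these bits undetermined, and we construct a network that leaves at most $\gamma_{d,k}\,n$. The constant is given by an explicit series. Some rounded values are as follows.

| Values $d$ | Parents $k$ | $\gamma_{d,k}$ | Limiting share left undetermined |
|---|---|---|---|
| 2 | 2 | 0.309 | 30.9% |
| 2 | 3 | 0.138 | 13.8% |
| 2 | 4 | 0.066 | 6.6% |
| 3 | 1 | 0.596 | 37.6% |
| 3 | 2 | 0.162 | 10.2% |

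For binary variables with one parent, which is the setting of the dinner examples, the limiting share is 100%.

The binary constants are known from a different subject: $1-\gamma_{2,k}$ is the Garsia entropy of the Bernoulli convolution of the $k$-bonacci number (Alexander & Zagier, 1991; Grabner, Kirschenhofer, & Tichy, 2002). Our contribution is to show that this entropy governs the number of rankings of one particular network, and that no other acyclic graph of the same in-degree, with any tables, improves on it to leading order.

Section 2 gives the definitions. Section 3 proves the lower bound, and Section 4 presents the networks that attain it. Section 5 treats the exceptional binary case and networks of unbounded in-degree. Section 6 discusses elicitation, related work, and open questions. One averaging argument is deferred to Appendix A.

## 2. Model Definition

We begin with the quantity to be minimized, and then introduce coordinates in which it is convenient to study. Logarithms and entropies are to base 2.

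### 2.1 CP-nets and Their Rankings

A *CP-net* $N$ is a directed graph over variables $X_1,\dots,X_n$ together with a table for each variable. For every assignment to the parents of $X_i$, the table has one row, which is a strict total order on the values of $X_i$. Throughout, the graph is acyclic, the variables are numbered in topological order, and each has $d\ge2$ values. We write $Ch(i)$ for the set of indices of the children of $X_i$, and we put
$$q=d-1,\qquad \kappa=2q/d.$$

An *outcome* assigns a value to every variable. An *improving flip* changes one variable to a value that is better given the current values of its parents. A strict total order on the $d^n$ outcomes, or *ranking*, *satisfies* $N$ if every improving flip leads to a higher-ranked outcome. Two outcomes are *comparable* if a sequence of improving flips leads from one to the other. An *antichain* is a set of pairwise incomparable outcomes.

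**Definition 1** Let $r(N)$ be the number of rankings that satisfy $N$. The *residual uncertainty* of $N$ is
$$u(N)=d^{-n}\log r(N).$$

Boutilier et al. also allow rankings with ties. Such a ranking is determined by a strict refinement together with the set of consecutive pairs that are tied. Counting these rankings as well would therefore increase $u(N)$ by at most 1.

### 2.2 Words, Penalties, and Switches

We encode an outcome by the *word* $x\in\{0,\dots,q\}^n$ in which $x_i$ is the number of values preferred to the current value of $X_i$, given its parents. Decoding in topological order shows that this is a bijection, so we identify outcomes with words. We write $v$ for a uniformly random word.

Following Domshlak, Rossi, Venable, and Walsh (2003) and Li, Vo, and Kowalczyk (2011), define weights and a *penalty* by
$$w_i=1+q\sum_{j\in Ch(i)}w_j,\qquad P(x)=\sum_iw_ix_i.$$

**Lemma 1** *Every acyclic CP-net satisfies $u(N)\ge H(v\mid P(v))-\log e$.*

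**Proof:** An improving flip of $X_i$ lowers $x_i$ by at least 1, raises the letter of each child by at most $q$, and changes nothing else. Thus it lowers $P$. Ordering the words by penalty, with ties broken arbitrarily, therefore gives a satisfying ranking. If $a_p$ words have penalty $p$, then
$$r(N)\ge\prod_pa_p!\ge\prod_p(a_p/e)^{a_p}.$$
Taking logarithms and dividing by $d^n$ proves the claim. □

**Example 1** (Dinner) For the binary chain on three variables, the weights are $3,2,1$. The only tie is between $100$, which violates the preference of the root, and $011$, which violates the other two. Breaking this tie in the two possible ways gives the two rankings listed by Boutilier et al. □

Let $\mathbf 1_i$ denote the $i$th unit vector. The *switch* at $X_i$ is the vector
$$s_i=\mathbf 1_i-q\sum_{j\in Ch(i)}\mathbf 1_j.$$
It trades one step in the parent against the full range of all its children. By the choice of weights, $P(s_i)=1$, however large $w_i$ may be.

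### 2.3 The Constant

For $a,b\ge0$, let $E(a,b)=(a+b)\log(a+b)-a\log a-b\log b$, with $0\log0=0$. For a nonnegative $2\times2$ matrix $B$ with columns $\mathbf a,\mathbf b$, let
$$J(B)=E(\mathbf a+\mathbf b)-E(\mathbf a)-E(\mathbf b).$$
Write $|B|$ for the sum of the entries of $B$. Then $J(B)$ is $|B|$ times the mutual information between the row and the column under the distribution $B/|B|$.

**Definition 2** Let $T_0=\begin{pmatrix}1&0\\1&1\end{pmatrix}$ and $T_1=\begin{pmatrix}1&1\\0&1\end{pmatrix}$. For $m\ge1$, put
$$g_m=\frac12\sum_{a_1,\dots,a_{m-1}\in\{0,1\}}J(T_{a_1}\cdots T_{a_{m-1}}),$$
where the empty product is the identity. For $k\ge1$ with $(d,k)\ne(2,1)$, put
$$\gamma_{d,k}=\kappa\sum_{m\ge1}g_m\,d^{-km}.$$

**Lemma 2** *We have $1=g_1\ge g_2\ge\cdots\ge0$. Moreover, $0.75<g_2<0.76$ and $g_3<0.6$.*

**Proof:** Mutual information is nonnegative, so $g_m\ge0$ and $E$ is superadditive. If $B$ has columns $\mathbf a,\mathbf b$, then
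$$J(BT_0)+J(BT_1)=E(\mathbf a+2\mathbf b)+E(2\mathbf a+\mathbf b)-2E(\mathbf a+\mathbf b)-E(\mathbf a)-E(\mathbf b).$$
The first two terms sum to at most $E(3\mathbf a+3\mathbf b)=3E(\mathbf a+\mathbf b)$, so the whole expression is at most $J(B)$. Hence $g_{m+1}\le g_m$. Direct evaluation gives $g_1=1$, $g_2=3\log3-4\approx0.755$, and $g_3=8+5\log5-12\log3\approx0.590$. □

In particular,
$$\kappa\,d^{-k}\le\gamma_{d,k}\le\frac{\kappa}{d^k-1}.\tag{1}$$

## 3. A Lower Bound on the Number of Rankings

By Lemma 1, it is enough to show that the penalty conceals much of the word. We do this one letter at a time, using chains of switches to produce words of almost equal penalty that differ in that letter.

### 3.1 From Local to Global Uncertainty

It will be convenient to extend words by finitely many *dummy* coordinates. These also range over $\{0,\dots,q\}$, are uniform and independent in the random word, and have weight 0 in $P$. Conditioning on a partition of the extended words means conditioning on the class that contains the random word.

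**Lemma 3** *Let $a,b\ge1$ be integers. For each $i\le n$, let $\mathcal K_i$ be a partition of the extended words such that, on every class, the first $i-1$ letters are constant and $\max P-\min P\le b$. Then*
$$u(N)\ge\Big(1-\frac1a\Big)\sum_{i=1}^nH(v_i\mid\mathcal K_i)-\log(ab)-\log e.$$

**Proof:** Let $U$ be uniform on $\{0,\dots,ab-1\}$ and independent of the word, and let $P'=\lfloor(P(v)+U)/(ab)\rfloor$. Given $P'$ and $U$, the penalty has at most $ab$ possible values. With $v=(v_1,\dots,v_n)$, the chain rule gives
$$\begin{aligned}
H(v\mid P(v))+\log(ab)&\ge H(v\mid P',U)\\
&=\sum_iH(v_i\mid v_1,\dots,v_{i-1},P',U)\\
&\ge\sum_iH(v_i\mid\mathcal K_i,P',U).
\end{aligned}$$
Fix a class of $\mathcal K_i$. For all but at most $b$ values of $U$, the function $P'$ is constant on this class, and conditioning on it has no effect. Thus the $i$th term is at least $(1-1/a)H(v_i\mid\mathcal K_i)$. Now apply Lemma 1. □

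### 3.2 Chains of Switches

The next computation is used in both the lower and the upper bound. Here "word" refers to an assignment of letters to any finite set of coordinates.

**Lemma 4** *Let $p_0,\dots,p_m$ be coordinates. Let $C_0,\dots,C_{m-1}$ be pairwise disjoint sets of coordinates, none containing $p_0$, with $p_{j+1}\in C_j$. Put $c_j=|C_j|$, and if $d=2$, assume that $c_j\ge2$ for $j\ge1$. Define*
$$f_j=\mathbf 1_{p_j}-q\sum_{p\in C_j}\mathbf 1_p\qquad(0\le j<m).$$
*Let $\mathcal K^{(m)}$ be the partition in which two words share a class when their difference is an integer combination $\sum_j\tau_jf_j$. Then:*

1. *every such difference has $|\tau_j|\le1$ for all $j$;*
2. $\displaystyle H(v_{p_0}\mid\mathcal K^{(m)})=\kappa\sum_{i=1}^mg_i\,d^{-(c_0+\cdots+c_{i-1})}.$

**Proof:** Put $\tau_m=0$. The vector $\sum_j\tau_jf_j$ has entry $\tau_0$ at $p_0$, entry $\tau_{j+1}-q\tau_j$ at $p_{j+1}$, and entry $-q\tau_j$ at the other members of $C_j$. In particular, the $f_j$ are linearly independent.

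For a difference of words, all these entries have absolute value at most $q$. If $q=1$, the entry at $p_0$ bounds $\tau_0$, and an entry in $C_j\setminus\{p_{j+1}\}$ bounds $\tau_j$ for $j\ge1$. If $q\ge2$, downward induction gives $|\tau_j|\le1+|\tau_{j+1}|/q<2$. This proves the first claim.

We prove the second by induction on $m$, the case $m=0$ being trivial. Coordinates outside $\{p_0\}\cup\bigcup_jC_j$ are irrelevant, and we discard them. By the first claim, the words of a class can be written as
$$\bar x-\sum_jt_jf_j,\qquad t_j\in\{0,1\},$$
where the integer vector $\bar x$ is fixed by requiring that each $t_j$ have minimum 0 on the class. The letter at $p_0$ is $\bar x_{p_0}-t_0$, and passing from $\mathcal K^{(m)}$ to its refinement $\mathcal K^{(m-1)}$ amounts to revealing $t_{m-1}$. Hence
$$H(v_{p_0}\mid\mathcal K^{(m)})-H(v_{p_0}\mid\mathcal K^{(m-1)})=I(t_0;t_{m-1}\mid\mathcal K^{(m)}).\tag{2}$$

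The requirement that a given letter lie in $\{0,\dots,q\}$ involves one coefficient $t_j$ or two consecutive ones. So if some $t_j$ is constant on a class, then $t_0$ and $t_{m-1}$ are independent on that class, and it contributes nothing to (2). Call the remaining classes *free*. In a free class every $t_j$ takes both values, which has the following consequences.

- At $p_0$, we have $\bar x_{p_0}\in\{1,\dots,q\}$.
- At $p_j$ with $0<j<m$, the letter is $\bar x_{p_j}+qt_{j-1}-t_j$. A word with $t_{j-1}=0$ shows that $\bar x_{p_j}\ge0$, and a word with $t_{j-1}=1$ shows that $\bar x_{p_j}\le1$.
- At any other coordinate $p$, the letter has the form $\bar x_p+qt_j$, so $\bar x_p=0$.

Conversely, each of these $q\,2^{m-1}$ vectors $\bar x$ arises from a free class, since both $t=(0,\dots,0)$ and $t=(1,\dots,1)$ yield words.

If $\bar x_{p_j}=0$, the only pair $(t_{j-1},t_j)$ forbidden at $p_j$ is $(0,1)$. If $\bar x_{p_j}=1$, it is $(1,0)$. Thus the numbers of words in the class with given $(t_0,t_{m-1})$ are the entries of
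$$B=T_{\bar x_{p_1}}\cdots T_{\bar x_{p_{m-1}}}.$$
The class has probability $|B|\,d^{-1-\sum c_j}$, so it contributes $J(B)\,d^{-1-\sum c_j}$ to (2). Summing over the free classes gives $2q\,g_m\,d^{-1-\sum c_j}=\kappa g_m\,d^{-\sum c_j}$, as required. □

### 3.3 Following the Last Child

In an arbitrary graph, the sets of children met along a path may overlap. However, they are disjoint if we always move to the child with the *largest index*.

Fix $(d,k)\ne(2,1)$, a network of in-degree at most $k$, and an integer $M\ge2$. For each variable $X_i$ we define a partition $\mathcal K_i$.

Suppose first that $X_i$ has a child. Put $p_0=i$ and $C_0=Ch(i)$. For $1\le j<M$, let $C_j$ consist of the children of $p_j$, with fresh dummy coordinates added, if necessary, to bring its size up to $k$. Dummy coordinates have no children in the network. For $0\le j<M$, let $p_{j+1}$ be the child of $p_j$ with the largest index, or a dummy member of $C_j$ if $p_j$ has no child.

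The non-dummy members of $C_j$, if any, lie in the interval $(p_j,p_{j+1}]$. So the sets $C_j$ are disjoint, and Lemma 4 applies. Let $\mathcal K_i$ be the resulting partition $\mathcal K^{(M)}$. Since $P(f_j)\in\{0,1\}$, the penalty varies by at most $M$ on each class.

If $X_i$ has no child, put two words in the same class of $\mathcal K_i$ when they differ at most in letter $i$. Then $H(v_i\mid\mathcal K_i)=\log d$, and the penalty varies by $q$ on each class.

In both cases the first $i-1$ letters are constant on each class.

**Lemma 5** *For these partitions,*
$$\sum_{i=1}^nH(v_i\mid\mathcal K_i)\ge n\,\kappa\sum_{m=1}^Mg_m\,d^{-km}.$$

**Proof:** See Appendix A.

The difficulty in Lemma 5 is that Lemma 4 involves out-degrees, whereas only in-degrees are bounded. A variable with many children lowers the contribution of every path through it. But at most $k^j$ paths reach it at step $j$, and the average out-degree is at most $k$. The appendix shows that the variables with few children make up for the loss.

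**Theorem 6** *Let $d\ge2$, $k\ge1$ and $(d,k)\ne(2,1)$, and put $\Gamma=\gamma_{d,k}\,n$. Every acyclic CP-net $N$ over $n$ variables with $d$ values each and in-degree at most $k$ satisfies*
$$u(N)\ge\Gamma-2\log(\Gamma+2)-\log d-4.$$

**Proof:** Take $M=\lceil\log(\Gamma+2)\rceil$, so that $2\le M\le\Gamma+2$. Since $g_m$ is nonincreasing, the terms with $m>M$ in the series for $\gamma_{d,k}$ sum to at most $d^{-kM}\gamma_{d,k}$. Lemma 5 therefore gives
$$\sum_iH(v_i\mid\mathcal K_i)\ge\Gamma\Big(1-\frac1{\Gamma+2}\Big).$$
Apply Lemma 3 with $a=\lceil\Gamma\rceil$ and $b=qM$. Its first term is at least $\Gamma-2$. Also $ab\le d(\Gamma+2)^2$ and $\log e<2$. □

## 4. Networks That Attain the Bound

We now show that a simple family of networks has no more residual uncertainty than the chains of switches account for.

### 4.1 Window Networks

**Definition 3** The *window network* $W_{n,d,k}$ has variables $X_1,\dots,X_n$ with values $0,\dots,q$. The parents of $X_i$ are those of $X_{i-k},\dots,X_{i-1}$ that exist. The values of $X_i$ are ordered $0\succ1\succ\cdots\succ q$ if the values of its parents have an even sum, and in the opposite way otherwise.

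The dinner chains are $W_{2,2,1}$ and $W_{3,2,1}$. In a window network, moving a variable to an adjacent value reverses the order of every child. Consequently, if $x_i>0$ and all children of $X_i$ have letter 0, then $x-s_i$ is a word, and it is obtained from $x$ by an improving flip.

For a word $x$, define its *heights* by $h_i(x)=0$ for $i\le0$ and
$$h_i(x)=x_i+q\big(h_{i-1}(x)+\cdots+h_{i-k}(x)\big).$$
The map $x\mapsto h(x)$ is linear and invertible, and $h(s_i)=\mathbf 1_i$.

**Lemma 7** *Let $x,y$ be words of a window network, and suppose that $\Delta=h(x)-h(y)$ is nonnegative. Then a sequence of improving flips leads from $x$ to $y$, each of which subtracts a switch $s_i$ with $\Delta_i>0$.*

**Proof:** Suppose $x\ne y$. The first index $i$ with $\Delta_i>0$ has $x_i>y_i\ge0$. We can therefore choose the last index $i$ for which both $\Delta_i>0$ and $x_i>0$. If a child $j$ of $i$ had $x_j>0$, then
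$$\Delta_j\ge x_j-y_j+q\Delta_i\ge1,$$
contradicting this choice. Hence an improving flip leads from $x$ to $x-s_i$. It replaces $\Delta$ by $\Delta-\mathbf 1_i$, and induction on $\sum_i\Delta_i$ finishes the proof. □

The *state* of a word $x$ of length $t$ is the vector $\sigma(x)=(h_{t-k+1}(x),\dots,h_t(x))$. Two words *meet at $t$* if their prefixes of length $t$ have the same state. We call $s_i$ a *full* switch if $i\le n-k$. Full switches preserve the state of a word of length $n$.

**Example 2** (Two Parents) Let $d=k=2$. The words $100$ and $011$ have heights $(1,1,2)$ and $(0,1,2)$, so they meet at 3. Their extensions $1000$ and $0111$ both have penalty 7 in $W_{4,2,2}$, and hence are incomparable. □

The next lemma shows that incomparability always requires such a meeting.

**Lemma 8** *Let $x\ne y$ be words of a window network that first differ at position $p$.*

1. *If they do not meet at any $t\ge p$, they are comparable.*
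2. *If $\sigma(x)=\sigma(y)$, they are joined by a sequence of words in which consecutive words differ by a full switch.*

**Proof:** By symmetry, assume $x_p>y_p$, and put $\Delta=h(x)-h(y)$. Let $t\ge p$ be the first position at which they meet, or $t=n$ if there is none. We claim that $\Delta_i\ge0$ for all $i\le t$. This is clear for $i\le p$. For $p<i\le t$, the preceding $k$ entries of $\Delta$ are nonnegative by induction, and they are not all zero. Thus $\Delta_i\ge x_i-y_i+q\ge0$. The first assertion now follows from Lemma 7.

For the second, note that $x$ and $y$ do meet at $t$. Let $x'=y_1\cdots y_t\,x_{t+1}\cdots x_n$. The vector $h(x)-h(x')$ agrees with $\Delta$ up to position $t$ and vanishes after position $t-k$. By Lemma 7, full switches lead from $x$ to $x'$. The word $x'$ has the same state as $y$, and it differs from $y$ in fewer positions than $x$ does. We conclude by induction. □

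### 4.2 Counting the Rankings

Let $\mu(x)$ be the number of words of length $n$ that have the same state as $x$. We use an inequality in the manner of Lubell (1966), and pass from it to a bound on rankings as Sha and Kleitman (1987) did for the Boolean lattice.

**Lemma 9** *In a window network, every antichain $A$ satisfies $\sum_{x\in A}1/\mu(x)\le1$. Consequently,*
$$u(W_{n,d,k})\le H(v\mid\sigma(v)).$$

**Proof:** Form a layered graph whose nodes in layer $t$ are the states of words of length $t$. From each node, draw one edge for each letter that can be appended. Words correspond to paths from the single node in layer 0.

Independently at every other node, choose one incoming edge. An edge is chosen with probability equal to the number of paths to its tail divided by the number of paths to its head. Call a word of length $n$ *selected* if all its edges are chosen. The probabilities telescope, so $x$ is selected with probability $1/\mu(x)$.

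Two selected words that meet at $t$ have the same prefix of length $t$, as we see by following the chosen edges backwards. By Lemma 8, the selected words are pairwise comparable. At most one of them lies in $A$, and taking expectations proves the inequality.

Now build a ranking at random, from the top. At each step, the unranked words that cannot be improved to another unranked word form an antichain. Choose each such word $x$ with probability $1/\mu(x)$, and abort with the remaining probability. Every satisfying ranking is produced with probability $\prod_x1/\mu(x)$. Hence $r(W_{n,d,k})\le\prod_x\mu(x)$. Finally, $d^{-n}\sum_x\log\mu(x)=H(v\mid\sigma(v))$. □

**Lemma 10** *Let $(d,k)\ne(2,1)$ and $m=\lfloor(n-1)/k\rfloor$. Then*
$$H(v_1\mid\sigma(v))=\kappa\sum_{i=1}^mg_i\,d^{-ki}.$$

**Proof:** Apply Lemma 4 with $p_j=1+jk$ and $C_j=\{p_j+1,\dots,p_j+k\}$, so that $f_j=s_{p_j}$. The right-hand side above is then $H(v_1\mid\mathcal K^{(m)})$, and $\mathcal K^{(m)}$ refines the partition by state.

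Let $\pi(x)$ be the distribution of the first letter in the $\mathcal K^{(m)}$-class of $x$. It suffices to show that $\pi(x)$ depends only on $\sigma(x)$. By Lemma 8, we need only prove $\pi(x)=\pi(y)$ for words $x$ and $y=x-s_p$, where $s_p$ is full.

If $p$ is one of the $p_j$, then $x$ and $y$ are in the same class. Otherwise $p_j<p<p_{j+1}$ for some $j<m$. Since both $x$ and $y$ are words, we have $x_p\ge1$ and $x_{p+1}=\cdots=x_{p+k}=0$. Consider any word $x-\sum_it_if_i$ with integer coefficients, and put $t_m=0$. Its letters at $p$, $p_{j+1}$ and $p+k$ are
$$x_p+qt_j,\qquad qt_j-t_{j+1},\qquad qt_{j+1}.$$
The first is at most $q$, so $t_j\le0$. The other two are nonnegative, so $qt_j\ge t_{j+1}\ge0$. Thus $t_j=0$.

For a word $y-\sum_it_if_i$, the same three letters are
$$y_p+qt_j,\qquad q+qt_j-t_{j+1},\qquad q+qt_{j+1},$$
where $y_p\le q-1$. They give $t_j\ge0$ and $qt_j\le t_{j+1}\le0$, so again $t_j=0$.

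In both classes, then, the constraints on $t_0,\dots,t_{j-1}$ separate from those on the later coefficients. The former come from the positions up to $p_j$, where $x$ and $y$ agree. Hence $\pi(x)=\pi(y)$. □

**Theorem 11** *Let $d\ge2$, $k\ge1$ and $(d,k)\ne(2,1)$. Then $u(W_{n,d,k})\le\gamma_{d,k}\,n$ for every $n$. Hence, for fixed $d$ and $k$, the minimum of $r(N)$ over acyclic CP-nets with $n$ variables, $d$ values per variable, and in-degree at most $k$ is*
$$2^{\,d^n(\gamma_{d,k}\,n-O(\log n))}.$$

**Proof:** By linearity of the heights, two words with a common prefix have the same state exactly when the words obtained by deleting that prefix do. The chain rule and Lemma 10, applied to suffixes of each length $t$, give
$$H(v\mid\sigma(v))=\sum_{t=1}^n\ \kappa\sum_{i=1}^{\lfloor(t-1)/k\rfloor}g_i\,d^{-ki}\ \le\ \gamma_{d,k}\,n.\tag{3}$$
Lemma 9 gives the upper bound, and Theorem 6 gives the lower bound. □

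### 4.3 Outcomes as Expansions

For $(d,k)\ne(2,1)$, let $\beta>1$ satisfy $\beta^k=q(\beta^{k-1}+\cdots+1)$. The *Garsia entropy* of the base $\beta$ with digits $0,\dots,q$ is
$$G_{d,k}=\lim_{n\to\infty}\frac1nH\Big(\sum_{i=1}^nv_i\beta^{-i}\Big).$$
The notion is due to Garsia (1963). Some authors divide it by $\log\beta$.

**Proposition 12** *For $(d,k)\ne(2,1)$, we have $\gamma_{d,k}=\log d-G_{d,k}$.*

**Proof:** For words $x,y$ of length $n$, put $D(t)=\sum_i(x_i-y_i)t^i$ and $F(t)=1-q(t+\cdots+t^k)$. For $i\le n$, the coefficient of $t^i$ in the power series $D/F$ is $h_i(x)-h_i(y)$. Each later coefficient is $q$ times the sum of the preceding $k$. Hence $\sigma(x)=\sigma(y)$ if and only if $F$ divides $D$.

Brauer (1951) proved that $t^k-a_1t^{k-1}-\cdots-a_k$ is irreducible over the rationals for all integers $a_1\ge\cdots\ge a_k\ge1$. So $F$ is irreducible, and it divides $D$ exactly when $D(1/\beta)=0$. Thus $\sigma(v)$ and $\sum_iv_i\beta^{-i}$ determine each other, and both have entropy $n\log d-H(v\mid\sigma(v))$. Divide by $n$ and use the equality in (3). □

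## 5. Other Classes of Networks

Two cases remain: binary variables with one parent, and networks whose size is limited but whose in-degree is not.

### 5.1 Binary-valued, Directed-path Singly Connected CP-nets

A graph is *directed-path singly connected* if no two nodes are joined by more than one directed path. This class contains all acyclic graphs of in-degree one, and all polytrees. For binary variables, every network in the class leaves almost everything undetermined, and the dinner chain is optimal up to a bounded number of bits per outcome.

**Theorem 13** *Every binary-valued, directed-path singly connected acyclic CP-net over $n$ variables has $u(N)\ge n-\frac32\log n-O(1)$. The chain $W_{n,2,1}$ has $u(W_{n,2,1})\le n-\frac32\log n+O(1)$. The implied constants are absolute.*

**Proof:** For $d=2$, the weight $w_i$ counts the directed paths that start at $X_i$, including the trivial one. Here this number is at most $n$, so $P(v)$ has variance at most $n^3/4$. An integer random variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$ (Cover & Thomas, 2006). Since $H(v\mid P(v))=n-H(P(v))$, Lemma 1 gives the lower bound.

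In the chain, the heights of a word are its prefix sums. By Lemma 7, every antichain of the network is an antichain in the order that compares all prefix sums. Stanley (1980) proved that the largest antichain of this order, which he denotes by $M(n)$, has the size of the largest coefficient of $\prod_{i=1}^n(1+t^i)$. This coefficient is $O(2^nn^{-3/2})$ (Sárközy & Szemerédi, 1965). When a satisfying ranking is built from the top, each of the $2^n$ choices is made from an antichain. The upper bound follows. □

### 5.2 Networks of a Given Size

Let $|N|$ be the total number of rows in the tables of $N$. A single switch per variable already yields a tradeoff between size and residual uncertainty.

**Theorem 14** *Let $N$ be an acyclic CP-net over $n$ variables with $d$ values each, and put $\theta(N)=\kappa n^2/|N|$. Then*
$$u(N)\ge\theta(N)-\log(\theta(N)+1)-\log d-3.$$
*For $N=W_{n,d,k}$ with $(d,k)\ne(2,1)$, we have $u(N)\le\theta(N)/(1-d^{-k})$.*

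**Proof:** For a variable with children, take the partition of Lemma 4 with $m=1$, $p_0=i$ and $C_0=Ch(i)$. For a variable without children, take the partition of Section 3.3. Since $\log d\ge\kappa$, in both cases $H(v_i\mid\mathcal K_i)\ge\kappa\,d^{-|Ch(i)|}$.

Let $\bar c$ be the average out-degree, which is also the average in-degree. Convexity gives $\sum_id^{-|Ch(i)|}\ge nd^{-\bar c}$ and $|N|\ge nd^{\bar c}$. So the entropies sum to at least $\theta(N)$. Apply Lemma 3 with $a=\lceil\theta(N)\rceil$ and $b=q$.

The second claim follows from Theorem 11, inequality (1), and $|W_{n,d,k}|\le nd^k$. □

## 6. Concluding Remarks

We have determined, to leading order, the logarithm of the least number of rankings that can satisfy an acyclic CP-net with a fixed common domain size and a fixed bound on the in-degree. Apart from the binary one-parent case, the answer comes from a single source of ambiguity: trading a step in a parent against all its children, repeated along a path. Every graph contains at least as much of this ambiguity as a window network, and in a window network it accounts for the whole leading term.

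### 6.1 Applications

Suppose that $N$ has been elicited, and that we wish to learn the user's entire strict ranking by asking for comparisons between pairs of outcomes. At least $\log r(N)$ questions are needed in the worst case. Fredman (1976) showed that an ordering of $m$ items, known to belong to a given set of $r$ orderings, can be identified with at most $\log r+2m$ comparisons. Thus the optimal worst-case number of questions per outcome lies between $u(N)$ and $u(N)+2$. This counts questions only, and ignores the computation needed to choose them.

For binary variables and large $n$, a tree or polytree therefore saves a vanishing share of the questions needed to sort the outcomes from scratch. The best network with two parents saves about 69%, and the best with three saves about 86%.

For fixed $d$, Theorem 14 shows that a bounded number of questions per outcome requires tables with $\Omega(n^2)$ rows in total. The window networks with $k=\lceil\log_dn\rceil$ achieve this with $O(n^2)$ rows.

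### 6.2 Related Work

Boutilier et al. (2004) proved that every acyclic CP-net has a satisfying ranking, and listed all such rankings in small examples. Numerical scores that respect the improving flips were given by Domshlak et al. (2003), Li et al. (2011), and Laing, Thwaites, and Gosling (2019). Laing et al. observe that outcomes with equal scores are incomparable and may be ordered arbitrarily, which is the idea behind Lemma 1. Allen, Goldsmith, Justice, Mattei, and Raines (2016) count and sample the networks themselves. We know of no earlier work on minimizing the number of satisfying rankings.

The window networks adapt the reflected Gray code. In the binary case, their preference graphs belong to the family of cube orientations studied by Matoušek (1994). For binary networks without edges, counting rankings means counting linear extensions of the Boolean lattice (Sha & Kleitman, 1987; Brightwell & Tetali, 2003). Kahn and Kim (1995) relate linear extensions of general partial orders to entropy and sorting.

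Garsia entropy was evaluated for the golden ratio by Alexander and Zagier (1991), and for the $k$-bonacci numbers by Grabner et al. (2002). Larger digit sets were treated by Edson (2013) and by Hare, Hare, Morris, and Shen (2019). These works use the graph of partial sums and the subtractive Euclidean algorithm, which appear here as the layered graph of Lemma 9 and the matrices $T_0,T_1$. Where their results apply, Proposition 12 is another form of their evaluations, and we claim no novelty for the numerical constants.

### 6.3 Future Work

Our bounds leave a logarithmic gap in $u(N)$, and we do not know whether window networks minimize $r(N)$ exactly for each $n$. The case of unequal domain sizes is also open. Finally, satisfiable cyclic networks need not admit the penalty used here, and the last-child construction has no evident counterpart for them. It would be interesting to know whether cycles can reduce the constant $\gamma_{d,k}$.

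## Appendix A.

**Lemma 5** *Let $(d,k)\ne(2,1)$ and $M\ge2$, and let the network have in-degree at most $k$. The partitions of Section 3.3 satisfy*
$$\sum_{i=1}^nH(v_i\mid\mathcal K_i)\ge n\,\kappa\sum_{m=1}^Mg_m\,d^{-km}.$$

**Proof:** Put $z=d^{-k}\le1/3$ and $c(i)=|Ch(i)|$, and let
$$\psi(i)=\frac{H(v_i\mid\mathcal K_i)}{\kappa z},\qquad Q=\sum_{m=1}^Mg_mz^{m-1}\le\frac32.$$
We must show that $\sum_i\psi(i)\ge nQ$. We first bound the loss caused by large out-degrees, and then distribute the gain from small ones.

*Step 1: the loss.* Define $\varepsilon(i)=1-d^{k-c(i)}$ if $c(i)>k$. Let $\varepsilon$ be zero on all other variables and on dummy coordinates. Suppose that $c(i)\ge1$, and let $p_0=i,p_1,\dots$ be the sequence constructed for $i$. By Lemma 4,
$$\psi(i)=d^{k-c(i)}\sum_{m=1}^Mg_mz^{m-1}\prod_{j=1}^{m-1}\big(1-\varepsilon(p_j)\big).\tag{4}$$
In the terms with $m\ge2$, use $d^{k-c(i)}\ge1-\varepsilon(i)$ and $\prod_j(1-\varepsilon(p_j))\ge1-\sum_j\varepsilon(p_j)$. This gives
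$$\psi(i)\ge Q+d^{k-c(i)}-1-\ell(i),\qquad\text{where}\quad \ell(i)=\sum_{m=2}^Mg_mz^{m-1}\sum_{j=0}^{m-1}\varepsilon(p_j).\tag{5}$$
Put $\ell(i)=0$ if $c(i)=0$.

At most $k^j$ directed paths of length $j$ end at a given variable, so that variable occurs as $p_j$ for at most $k^j$ indices $i$. Hence
$$\sum_i\ell(i)\le\Lambda\sum_i\varepsilon(i),\qquad\text{where}\quad\Lambda=\sum_{m\ge2}g_mz^{m-1}(1+k+\cdots+k^{m-1}).$$
For a parameter $\lambda\ge0$, define the *balance* of $i$ by
$$R(i)=\psi(i)-Q+\ell(i)-\Lambda\varepsilon(i)+\lambda\big(c(i)-k\big).$$
Since $\sum_ic(i)\le kn$, we have $\sum_iR(i)\le\sum_i\psi(i)-nQ$. It is therefore enough to choose $\lambda$ so that the total balance is nonnegative. By (5) and the definitions,
$$\begin{aligned}
R(i)&\ge d^t-1-\lambda t&&\text{if }c(i)=k-t\ge1,\ t\ge0,\\
R(i)&\ge\lambda t-(1+\Lambda)(1-d^{-t})&&\text{if }c(i)=k+t,\ t\ge1,\\
R(i)&=d^k(\log d)/\kappa-Q-\lambda k&&\text{if }c(i)=0.
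\end{aligned}\tag{6}$$

*Step 2: the case $(d,k)\ne(2,2)$.* We first check that $\Lambda\le q$. If $k=1$, then $d\ge3$, and
$$\Lambda\le\sum_{m\ge2}m\,3^{-(m-1)}=\frac54\le q.$$
If $k\ge2$, then $1+k+\cdots+k^{m-1}\le k^m/(k-1)$, and so
$$\Lambda\le\frac{k^2}{(k-1)(d^k-k)}.$$
This is at most $4/7$ when $k=2$ and $d\ge3$, and at most $9/10$ when $k\ge3$.

Take $\lambda=q$. We show that all three expressions in (6) are nonnegative.

- The first is nonnegative because $d^t\ge1+qt$.
- The second is at least $qt-d(1-d^{-t})$. This is zero for $t=1$, and it is positive for $t\ge2$ because $2q\ge d$.
- For the third, suppose first that $k\ge2$. Then $\log d\ge\kappa$ and $d^k\ge2+qk\ge Q+qk$. Suppose next that $k=1$, so that $d\ge3$. Then $(\log d)/\kappa\ge7/6$: this is checked directly for $d=3,4,5$, and follows from $\kappa<2$ for $d\ge6$. Finally, $7d/6\ge q+3/2\ge q+Q$.

*Step 3: the case $d=k=2$.* By Lemma 2,
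$$\Lambda\le\frac34\,g_2+g_3\sum_{m\ge3}\frac{2^m-1}{4^{m-1}}\le\frac34\cdot0.76+0.6\cdot\frac{11}{12}=1.12<\frac98.$$
Take $\lambda=17/16$, so that $1+\Lambda\le2\lambda$. Then (6) gives the following bounds.

- If $c(i)=0$, then $R(i)\ge4-\frac32-\frac{17}8>0$.
- If $c(i)\in\{2,3\}$, then $R(i)\ge0$.
- If $c(i)=2+t$ with $t\ge2$, then $R(i)\ge\lambda(t-2+2^{1-t})>\frac12$.

It remains to treat $c(i)=1$, where $p_1$ is the only child of $i$. The term $m=2$ of (4) is $g_2(1-\varepsilon(p_1))/2$, and only half of it was used in (5). Therefore
$$R(i)\ge-\frac1{16}+\frac{g_2}4\big(1-\varepsilon(p_1)\big).$$
If $c(p_1)\le3$, then $\varepsilon(p_1)\le1/2$, and $R(i)>0$ because $g_2>0.75$. If $c(p_1)\ge4$, we charge the deficit of $i$, which is at most $1/16$, to $p_1$. That variable has balance greater than $1/2$ and at most two parents, so it can pay all its charges. Thus the total balance is nonnegative. □
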